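\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde O}
\newcommand{\thit}{t_{\mathrm{hit}}}

\title{Quadratic Laziness Makes Single-Sample Average-Reward\\
Q-Learning Minimax Optimal at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

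\begin{document}
\maketitle

\begin{abstract}
We show that a Q-learning rule with one table and one sample per update can learn
an average-reward policy at the minimax rate. Earlier rules of this kind either
need every policy to be unichain or have guarantees of order $\varepsilon^{-5}$
or worse. The known minimax methods use large batches and reference values.
Our rule is a variant of lazy Q-learning in which the laziness depends on the
current values. In every weakly communicating Markov decision process with
optimal bias span at most $H$, the greedy policy of its last iterate is
$\varepsilon$-optimal after $\tO(H\varepsilon^{-2}+(H/\varepsilon)^{7/4})$
samples per state--action pair. This matches the lower bound, up to logarithms,
whenever $\varepsilon\le H^{-3}$. The analysis uses no contraction. It rests on a
dimension-free one-sided regularity estimate for the iterates, analogous to
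Oleinik's inequality for Burgers' equation and valid for every transition kernel.
\end{abstract}

\section{Introduction}

Much of the appeal of Q-learning \citep{watkins} lies in its form. It stores one
number per state--action pair, changes that number after a single observed
transition, and acts greedily. It is natural to ask how much statistical
efficiency this form costs. We study the question for the long-run average reward
\[
g^\pi(s)=\lim_{T\to\infty}\frac1T\,
\E^\pi\Big[\sum_{t=0}^{T-1}r(s_t,a_t)\,\Big|\,s_0=s\Big].
\]
If the optimal bias function has span at most $H$, the minimax number of samples
needed to find an $\varepsilon$-optimal policy is
$\widetilde\Theta(|\cS||\cA|H\varepsilon^{-2})$ \citep{wang22,zurek24}.

\citet{lazy} obtained the exponent $\varepsilon^{-2}$ for a single-sample rule,
\emph{lazy Q-learning}. They assume that one state is reached within expected
time $K$ under every policy, and they construct a seminorm in which the lazy
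Bellman operator contracts. Their bound is
$\tO(|\cS||\cA|2^{6K}\varepsilon^{-2})$. They ask whether the dependence on $K$
can be improved and whether the approach extends to weakly communicating
problems. They also stress that the model-free methods with better rates draw
$\Omega(\varepsilon^{-1})$ samples per pair for an update, and so give up the
simplicity of Q-learning.

The contraction argument itself cannot cover all weakly communicating problems,
because their Bellman equation may have solutions that do not differ by a
constant. We keep the lazy update and look for a different source of stability.
With $V(s)=\max_aQ(s,a)$ and a scalar gain estimate $g$, our rule responds to a
transition $(s,a,s')$ by
\begin{equation}\label{eq:intro}
Q(s,a)\leftarrow Q(s,a)+\lambda\big(r(s,a)-g\big)
+\frac\eta2\big(V(s')^2-V(s)^2\big),
\end{equation}
where $\lambda$ and $\eta$ are constant stepsizes. The paper makes three
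contributions.

\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textbf{A One-Sided Regularity Principle.}
Because of the square in \eqref{eq:intro}, the value of a state can rise quickly
but can only fall slowly (Theorem~\ref{thm:reg} and Corollary~\ref{cor:reg}).
The estimate is pathwise, tolerates persistent errors, and has constants that do
not depend on the transition kernel.

\item \textbf{Synchronous Quadratic Q-learning.}
In every weakly communicating problem, the last greedy policy is
$\varepsilon$-optimal after
\[
\tO\Big(|\cS||\cA|\Big[\frac H{\varepsilon^2}
+\Big(\frac H\varepsilon\Big)^{7/4}\Big]\Big)
\]
samples (Theorem~\ref{thm:sync}). There is one loop, and there are no batches,
restarts or discount factors. The bound is minimax optimal up to logarithms for
$\varepsilon\le H^{-3}$. Under reachability one can take $H=K$, so the leading
factor $2^{6K}$ becomes $K$. A doubling scheme removes the need to know $H$
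(Corollary~\ref{cor:unknown}).

\item \textbf{Asynchronous Quadratic Q-learning.}
The guarantee carries over to a single trajectory of an irreducible, possibly
periodic, behavior chain (Theorem~\ref{thm:async}).
\end{enumerate}

\subsection{Literature Review}

\noindent\textbf{Single-sample average-reward Q-learning.}
Almost sure convergence goes back to \citet{abounadi}. For unichain problems,
\citet{targeted} replace the exponential factor of \citet{lazy} by
$t_{\mathrm{avg}}^4$, where $t_{\mathrm{avg}}$ is a worst-case averaging time over
all policies. With variance reduction they reach $t_{\mathrm{avg}}^3$, which is
optimal for estimating $Q^*$. For weakly communicating problems, \citet{jiao}
need $H^3\varepsilon^{-3}$ samples per pair for the gain and
$H^5\varepsilon^{-5}$ for a policy. For relative value iteration Q-learning,
\citet{karb} prove a policy bound of order $\varepsilon^{-6}$ that is tight for
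their stepsize, and \citet{kara} obtain a faster rate in terms of further
instance parameters. To our knowledge, no Q-learning rule with single-sample
updates was known to reach $\varepsilon^{-2}$ with a constant controlled by $H$
alone. In the discounted case, ordinary Q-learning is provably not minimax
optimal \citep{li24}.

\smallskip
\noindent\textbf{Other model-free methods.}
\citet{lee25} attain $H^2\varepsilon^{-2}$ by anchoring and recursive sampling.
\citet{zurek26} attain $H\varepsilon^{-2}+\kappa^2\varepsilon^{-1}$, where the
condition number $\kappa$ can be arbitrarily large for fixed $H$. \citet{clz}
attain $H\varepsilon^{-2}$ for every $\varepsilon$, using batched estimates at
dyadic scales, logarithmically many tables and a separate policy extraction step.
Their sample bound is better than ours when $\varepsilon>H^{-3}$. Among methods
with $O(|\cS||\cA|)$ memory, batched or not, ours appears to be the first bound in
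terms of $H$ alone that improves on $H^2\varepsilon^{-2}$. Primal--dual methods
take cheap steps, but their bounds involve the mixing time or bias of policies
other than the optimal one \citep{jin20,neu}. \citet{lee26} study policy learning
from a single trajectory. Table~\ref{tab} collects the closest results.

\begin{table}[t]
\centering\small
\caption{Samples per state--action pair for an $\varepsilon$-optimal policy, up to
logarithms. A table holds $|\cS||\cA|$ numbers, and WC means weakly communicating.
The first two rows also estimate $Q^*$. The third omits a factor that depends on
the diameter.}
\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Updates & Assumption & Sample complexity & Tables & Origin\\
\midrule
Single-sample & Reachability & $2^{6K}\varepsilon^{-2}$ & $1$ & \citet{lazy}\\
 & Unichain & $t_{\mathrm{avg}}^4\varepsilon^{-2}$ & $O(1)$ & \citet{targeted}\\
 & WC & $\varepsilon^{-6}$ & $1$ & \citet{karb}\\
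 & WC & $H^5\varepsilon^{-5}$ & $O(1)$ & \citet{jiao}\\
 & WC & $H\varepsilon^{-2}+(H/\varepsilon)^{7/4}$ & $1$
 & \textbf{Theorem~\ref{thm:sync}}\\
\midrule
Batched & WC & $H^2\varepsilon^{-2}$ & $O(1)$ & \citet{lee25}\\
 & WC & $H\varepsilon^{-2}+\kappa^2\varepsilon^{-1}$ & $O(1)$ & \citet{zurek26}\\
 & WC & $H\varepsilon^{-2}$ & $O(\log\frac{2H}\varepsilon)$ & \citet{clz}\\
\midrule
Lower bound & WC & $H\varepsilon^{-2}$ & any & \citet{wang22}\\
\bottomrule
\end{tabular}
\end{table}

\smallskip
\noindent\textbf{Related techniques.}
Without the square, \eqref{eq:intro} is a small-step, undiscounted form of dynamic
policy programming \citep{dpp}. That method is closely related to advantage
learning \citep{baird} and speedy Q-learning \citep{speedy}. The idea of averaging
noise by accumulating temporal differences comes from this line of work, and
\citet{kozuno} used it with batches to obtain minimax discounted bounds at high
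accuracy. Theorem~\ref{thm:reg} adapts the one-sided estimate of \citet{oleinik},
and the time-change proof of semiconcavity in optimal control \citep{cannarsa},
to a perturbed Bellman recursion. Our variance bound is a relative of the
total-variance argument of \citet{azar13}. \citet{clz} also absorb variance terms
into a potential function.

\section{Preliminaries}

We consider a Markov decision process (MDP) with finite state space $\cS$, finite
action space $\cA$, unknown transition probabilities $p(s'\mid s,a)$ and rewards
$r(s,a)\in[0,1]$. For $f\in\R^{\cS}$, let $sp(f)=\max f-\min f$ and define
$Pf,\nabla f\in\R^{\cS\times\cA}$ by
\[
Pf(s,a)=\sum_{s'}p(s'\mid s,a)f(s'),\qquad \nabla f(s,a)=Pf(s,a)-f(s).
\]
We call $\nabla f$ a \emph{potential term}. Adding one to the reward leaves the
average reward of every policy unchanged; this is the reward shaping of
\citet{ng}.

\begin{assumption}[Constant optimal gain]\label{ass}
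There are $g^*\in\R$ and $h^*\in\R^{\cS}$ such that
\begin{equation}\label{eq:bellman}
\max_{a\in\cA}\big\{r(s,a)+\nabla h^*(s,a)\big\}=g^*
\qquad\text{for all }s\in\cS.
\end{equation}
\end{assumption}

The number $g^*\in[0,1]$ is then the optimal average reward from every state.
Assumption~\ref{ass} holds in every weakly communicating MDP
\citep[Chapters 8 and 9]{puterman}. We fix any solution, normalize it by
$\min h^*=0$, and let $H\ge\max\{1,sp(h^*)\}$. A policy $\pi$ is
\emph{$\varepsilon$-optimal} if $g^\pi(s)\ge g^*-\varepsilon$ for all $s$.

Suppose that some state $s^\dagger$ is hit within expected time $K\ge1$ under
every stationary policy, as in \citet{lazy}. Summing \eqref{eq:bellman} along a
maximizing policy up to that hitting time gives
$h^*(s)-h^*(s^\dagger)\in[-g^*K,(1-g^*)K]$. Hence $H=K$ is a valid choice.

\section{One-Sided Regularity via Quadratic Laziness}\label{sec:reg}

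We first derive the update from lazy Q-learning. We then state the deterministic
estimate that takes the place of contraction.

\subsection{Quadratic Laziness}

The lazy kernel follows $p$ with probability $\alpha$ and otherwise stays put.
The implicit lazy update of \citet{lazy}, who take $\alpha=\frac12$, can be
written as
\[
Q(s,a)\leftarrow Q(s,a)+\lambda r(s,a)+\lambda\alpha\big(V(s')-V(s)\big)
+\lambda\big(V(s)-Q(s,a)\big),\qquad s'\sim p(\cdot\mid s,a).
\]
Nothing is sampled from the lazy kernel here, so $\alpha$ need not be a
probability. We take it large and let it depend on the transition:
\[
\alpha=M\,\frac{V(s)+V(s')}2 .
\]
We also replace the last term, which discards old samples, by a scalar
$-\lambda g$. With $\eta=\lambda M$ this is \eqref{eq:intro}.

Put $\phi(v)=\frac12\max\{v,0\}^2$, $u_t=\phi(V_t)$ and $W_t=\eta\sum_{k<t}u_k$.
The values will stay positive, so the positive part is only a convenience.
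Summing the updates from $Q_0=\mathbf 1$ gives
\begin{equation}\label{eq:sum}
Q_t=1+\lambda t\,r-G_t+E_t+\nabla W_t,\qquad G_t=\lambda\sum_{k<t}g_k,
\end{equation}
where $E_t$ is a martingale. Thus $Q_t/(\lambda t)$ is a noisy shaped reward. If
$V_t$ stays bounded, the best shaped reward is the same in all states up to
$O(1/(\lambda t))$, and the greedy policy is nearly optimal for the noisy reward.
The difficulty is to keep $V_t$ bounded while the noise accumulates. A comparison
argument controls $W_t$, and hence long time averages of $u_t$. The next result
converts such averages into pointwise bounds.

\subsection{One-Sided Regularity}

For a sequence $(Z_t)$, write $\Delta_{t,n}Z=Z_{t+n}+Z_{t-n}-2Z_t$.

\begin{definition}[Quadratic flow]
Let $0<\eta\le\frac14$. A \emph{quadratic flow} on $[0,N]$ with \emph{forcing}
$R_0,\dots,R_N\in\R^{\cS\times\cA}$ is a solution of
\[
Q_t=R_t+\nabla W_t,\qquad V_t(s)=\max_aQ_t(s,a),\qquad u_t=\phi(V_t),\qquad
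W_t=\eta\sum_{k<t}u_k
\]
such that $V_t\le2$ for $t\le N$ and $\|u_{t+1}-u_t\|_\infty\le6\eta$ for $t<N$.
\end{definition}

\begin{definition}[Almost convex forcing]\label{def:convex}
The forcing is \emph{$\delta$-convex at scale $n\ge1$} if there are
$F_k\in\R^{\cS}$, $n\le k\le N-n$, with $\|F_k\|_\infty\le\delta\eta n$ and
$\|F_{k+1}-F_k\|_\infty\le\delta\eta$, such that
\[
\Delta_{k,j}R(s,a)\ge-\delta-\nabla F_k(s,a)
\qquad\text{whenever }1\le j\le n\text{ and }Q_k(s,a)\ge0 .
\]
\end{definition}

For example, a forcing that is convex in $t$ up to arbitrary errors of size
$\delta/4$ is $\delta$-convex at every scale, with $F=0$.

\begin{theorem}[One-sided regularity]\label{thm:reg}
Consider a quadratic flow on $[0,N]$ for any transition kernel. If the forcing is
$\delta$-convex at scale $n$ and $\delta\ge\eta^2$, then
\[
\Delta_{t,n}W\ge-20\,\eta n\sqrt{\delta+n/t}\qquad\text{for all }n\le t\le N-n .
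\]
\end{theorem}

\begin{corollary}\label{cor:reg}
Let $n$ be a power of two. Suppose the forcing is $\delta$-convex at every scale
up to $n$, with $\delta\ge\eta^2$. Put
$\beta_t=C(\sqrt\delta\log_2(2n)+\sqrt{n/t})$, where $C$ is a universal constant.
Then
\[
u_t\ge\frac{W_t-W_{t-n}}{\eta n}-\beta_t\quad(n\le t\le N),\qquad
u_t\le\frac{W_{t+n}-W_t}{\eta n}+\beta_t\quad(1\le t\le N-n).
\]
In particular, $u_{t+n}\ge u_t-2\beta_t$ for $1\le t\le N-n$.
\end{corollary}

Both proofs are in Appendix~\ref{app:reg}. The idea is that
$\phi(v)=\max_{q\ge0}(qv-q^2/2)$. So $W$ is the value of a control problem in
which the controller also chooses its own laziness, at a quadratic cost. Two
copies that start $n$ steps early and $n$ steps late can imitate the optimal
controller at relative speeds $1\pm\gamma$ until they catch up with it. Their
first-order costs cancel. They follow the same sequence of states, so no mixing
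is needed.

\begin{remark}
The estimate is false for the linear rule $\phi(v)=v$. Take a directed cycle with
$d$ states, $\eta=1/d$ and the constant forcing $R(s)=1+\cos(2\pi s/d)$. Then
$u_t=((1-\eta)I+\eta P)^tR$ is a traveling wave with period of order $d^2$. Its
amplitude is still of constant order at time $d^3$.
\end{remark}

\section{Synchronous Q-learning}\label{sec:sync}

In this section each iteration draws one fresh next state for every pair.

\smallskip
\noindent\textbf{Parameters:}
Given $\varepsilon,\xi\in(0,1)$, $H\ge1$ and a large universal constant $C_0$, set
\begin{equation}\label{eq:par}
L=C_0\log\frac{2|\cS||\cA|H}{\varepsilon\xi},\qquad M=HL^5,\qquad
\tau=\frac M\varepsilon,\qquad X=\min\{M,\tau^{1/4}\},\qquad
\nu=\frac X{L^{11}\tau}.
\end{equation}
For an integer $1\le m\le\nu^{-1/2}$, set
\begin{equation}\label{eq:par2}
\eta=m\nu,\qquad\lambda=\eta/M,\qquad T=2\lceil\tau/(2\eta)\rceil .
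\end{equation}
Here $m=1$. Larger values are used only in Section~\ref{sec:async}.

\smallskip
\noindent\textbf{Gain estimate:}
Starting from $g_0=1$ and $G_0=0$, we keep a running minimum of upper estimates
of $g^*$:
\begin{equation}\label{eq:gain}
G_{t+1}=G_t+\lambda g_t,\qquad
g_{t+1}=\min\Big\{g_t,\
\frac{G_{t+1}+\max_{s,a}Q_{t+1}(s,a)-1+1/L}{\lambda(t+1)}\Big\}.
\end{equation}
The minimum makes $-G_t$ convex in $t$, as Definition~\ref{def:convex} requires.

\begin{algorithm}[t]
\caption{Synchronous Quadratic Q-learning}\label{alg:sync}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} parameters \eqref{eq:par}--\eqref{eq:par2} with $m=1$;
$Q_0=\mathbf 1$, $g_0=1$, $G_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $u_t(s)=\phi(\max_aQ_t(s,a))$ for all $s$.
\STATE For each $(s,a)$, draw $s'\sim p(\cdot\mid s,a)$ and set
\[
Q_{t+1}(s,a)=Q_t(s,a)+\lambda\big(r(s,a)-g_t\big)+\eta\big(u_t(s')-u_t(s)\big).
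\]
\STATE Compute $G_{t+1}$ and $g_{t+1}$ by \eqref{eq:gain}.
\ENDFOR
\STATE \textbf{Return} $g_T$ and any policy $\pi_T$ that is greedy for $Q_T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sync} stores $|\cS||\cA|+|\cS|+O(1)$ numbers and performs
$O(1)$ arithmetic operations per sample.

\begin{theorem}[Sample Complexity of Algorithm~\ref{alg:sync}]\label{thm:sync}
Suppose Assumption~\ref{ass} holds and $H\ge\max\{1,sp(h^*)\}$. With probability
at least $1-\xi$, for every $1\le t\le T$, every policy $\pi_t$ greedy for $Q_t$
and every state $s$,
\[
g^*-g^{\pi_t}(s)\le\frac1{\lambda t}\qquad\text{and}\qquad
0\le g_t-g^*\le\frac1{\lambda t}.
\]
In particular, $\pi_T$ is $\varepsilon$-optimal and $|g_T-g^*|\le\varepsilon$. The
total number of samples is
\[
|\cS||\cA|\,T=\tO\Big(|\cS||\cA|\Big[\frac H{\varepsilon^2}
+\Big(\frac H\varepsilon\Big)^{7/4}\Big]\Big).
\]
\end{theorem}

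The first term dominates when $\varepsilon\le H^{-3}$. It then matches the lower
bound of \citet{wang22}, which applies to all algorithms, including model-based
ones. The bound involves no mixing time, diameter or action gap.

The proof, given in Appendix~\ref{app:sync}, uses the regularity principle twice.
Over short windows the martingale $E_t$ moves little, so the principle shows that
$u_t$ changes slowly in mean square. This lets us bound the sampling variance by a
small quantity plus a potential term. Over long windows the worst-case bound on
$E_t$ is much larger than $1$. However, the variance bound shows that the excess
is a potential term, which Definition~\ref{def:convex} permits. A second use of
the principle then keeps $V_t$ bounded. The condition $X\le\tau^{1/4}$ comes from
the first use and is the source of the exponent $7/4$.

A run can also certify its own output, so the span need not be known.

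\begin{corollary}[Unknown span]\label{cor:unknown}
Suppose Assumption~\ref{ass} holds. For $j=0,1,\dots$, run
Algorithm~\ref{alg:sync} with $(2^j,\varepsilon/4,2^{-j-1}\xi)$ in place of
$(H,\varepsilon,\xi)$. Return $\pi_T$ from the first run in which
\begin{equation}\label{eq:test}
0\le V_t\le2\ \text{ for all }t\le T,\qquad g_T\ge0,\qquad
G_T-\lambda Tg_T\le1 .
\end{equation}
With probability at least $1-\xi$, this policy is $\varepsilon$-optimal and the
sample bound of Theorem~\ref{thm:sync} holds with $H=\max\{1,sp(h^*)\}$.
\end{corollary}

\section{Asynchronous Q-learning}\label{sec:async}

Now the learner sees one trajectory of a stationary behavior policy. We assume
that the resulting chain on $\cS\times\cA$ is irreducible. Let $p_\wedge$ be its
smallest stationary probability. Let $\thit$ be the largest expected time to go
from one pair to another, returns included.

In Algorithm~\ref{alg:async}, each accepted transition changes one entry of the
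table. The vector $u$ acts as a target and is refreshed once every pair has been
updated $m$ times.

\begin{algorithm}[t]
\caption{Asynchronous Quadratic Q-learning}\label{alg:async}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} parameters \eqref{eq:par}--\eqref{eq:par2};
$Q=\mathbf 1$, $g_0=1$, $G_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $u_t(s)=\phi(\max_aQ(s,a))$ for all $s$, and set all counters
$c(s,a)$ to $0$.
\WHILE{some counter is below $m$}
\STATE Observe the next transition $(s,a,s')$. If $c(s,a)<m$, increase $c(s,a)$ by
one and add $\nu\big[(r(s,a)-g_t)/M+u_t(s')-u_t(s)\big]$ to $Q(s,a)$.
\ENDWHILE
\STATE Compute $G_{t+1}$ and $g_{t+1}$ by \eqref{eq:gain} with $Q_{t+1}=Q$.
\ENDFOR
\STATE \textbf{Return} $g_T$ and any policy $\pi_T$ that is greedy for $Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample Complexity of Algorithm~\ref{alg:async}]\label{thm:async}
In the setting of Theorem~\ref{thm:sync}, let the behavior chain be irreducible
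and let $1\le m\le\nu^{-1/2}$. With probability at least $1-2\xi$, the policy
$\pi_T$ is $\varepsilon$-optimal and the trajectory has length at most
\[
1+\frac{2mT}{p_\wedge}+2\thit\Big(T\log(2|\cS||\cA|)+\log\frac1\xi\Big).
\]
For $m=\lfloor\nu^{-1/2}\rfloor$ this is
$\tO\big(p_\wedge^{-1}[H\varepsilon^{-2}+(H/\varepsilon)^{7/4}]
+\thit(H/\varepsilon)^{3/2}\big)$.
\end{theorem}

The proof, in Appendix~\ref{app:async}, is a reduction to the synchronous
analysis. With $m=1$ the target is refreshed each time the trajectory covers all
pairs, and the length is $\tO(\thit[H\varepsilon^{-2}+(H/\varepsilon)^{7/4}])$.

\section{Conclusion and Future Work}

At high accuracy, restricting a learner to one table, single-sample updates and a
greedy output costs only logarithmic factors in average-reward policy learning.
This holds for all weakly communicating MDPs. The stability that makes it
possible comes from letting the laziness depend on the values.

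Several questions remain. We do not know whether a one-table rule can be optimal
for $H^{-3}<\varepsilon<1$. The logarithmic factors in \eqref{eq:par} were chosen
to keep the proofs short and are too large for practical use. Our guarantees
concern the policy and the gain, and the table is not an estimate of $Q^*$.
Finally, it would be useful to remove the target vector from
Algorithm~\ref{alg:async} and to allow state-dependent optimal gains.

\appendix

\section{Notation and Basic Properties}

Operations and inequalities on vectors are entrywise, $\|\cdot\|$ is the supremum
norm, and $v_+=\max\{v,0\}$. The letter $C$ denotes universal constants that do
not depend on $C_0$. We fix $C_0$ last, so $L$ may be assumed to exceed any given
universal constant.

Let $\Var(f)(s,a)$ be the variance of $f(s')$ for $s'\sim p(\cdot\mid s,a)$. Then
\begin{gather}
\min f-f(s)\le\nabla f(s,a)\le\max f-f(s),\label{eq:maxp}\\
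\Var(f)(s,a)\le\sum_{s'}p(s'\mid s,a)\big(f(s')-f(s)\big)^2
=\nabla(f^2)(s,a)-2f(s)\nabla f(s,a).\label{eq:var}
\end{gather}
For a stationary policy $\pi$ and an initial state $s$, let $\mu$ be the Ces\`aro
limit of the laws of $(s_t,a_t)$. We call $\mu$ an \emph{occupation measure} of
$\pi$ and write $\mu Z$ for the average of $Z$ under it. Since $\mu$ is invariant,
\begin{equation}\label{eq:occ}
g^\pi(s)=\mu r,\qquad\mu\nabla f=0\quad\text{for all }f\in\R^{\cS}.
\end{equation}
The function $\phi$ is nondecreasing. On $(-\infty,2]$ it is $2$-Lipschitz and
takes values in $[0,2]$. In particular, every quadratic flow satisfies
\begin{equation}\label{eq:trivial}
0\le u_t\le2,\qquad\|\Delta_{t,j}W\|\le2\eta j .
\end{equation}

With the parameters \eqref{eq:par}--\eqref{eq:par2}, put
\[
\chi=L^{-5},\qquad n_0=\lceil X/\eta\rceil,\qquad n_1=\lceil\tau/(X\eta)\rceil .
\]
We have $1\le X\le M$, $X^4\le\tau$ and $\nu L=\chi^2X/\tau$. It follows that
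\begin{gather}
\lambda\le\eta\le\sqrt\nu\le\chi,\qquad\lambda H=\chi\eta,\qquad
X\le\tau\le\eta T\le2\tau,\qquad\lambda T\ge1/\varepsilon,\label{eq:f1}\\
n_0\le n_1\le\min\{T,2T/X\},\qquad n_0/n_1\le2X^{-2},\qquad
\nu\eta L\le2\chi^2/n_1 .\label{eq:f2}
\end{gather}
The number of samples used per pair is
\begin{equation}\label{eq:count}
mT\le2\tau/\nu=2L^{11}\max\big\{M\varepsilon^{-2},\,(M/\varepsilon)^{7/4}\big\}.
\end{equation}
In particular $T\le2L^{21}(H/\varepsilon)^2$, so for large $C_0$
\begin{equation}\label{eq:log}
\log(8|\cS||\cA|T/\xi)\le L/20 .
\end{equation}

\section{Technical Results in Section~\ref{sec:reg}}\label{app:reg}

\subsection{Proof of Theorem~\ref{thm:reg}}

Put $\gamma=\sqrt{\delta+n/t}$, so that $\gamma\ge\eta$. If $\gamma>\frac12$, the
claim follows from \eqref{eq:trivial}. Assume $\gamma\le\frac12$, which implies
$n\le t/4$.

\smallskip
\noindent\textbf{Step 1: Changing the speed.}
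Fix $n\le k<t$, $1\le j\le n$ and a state $s$, at which all vectors in this step
are evaluated. Let $q=(V_k)_+\in[0,2]$. For all $c>0$ and $v\in\R$ we have
$c\,\phi(v)\ge qv-q^2/(2c)$. Apply this with $c=1\pm\gamma$ and use
$2u_k=2qV_k-q^2$. This gives
\begin{equation}\label{eq:young}
(1+\gamma)u_{k+j}+(1-\gamma)u_{k-j}-2u_k
\ge q\,\Delta_{k,j}V-\frac{q^2\gamma^2}{1-\gamma^2}
\ge q\,\Delta_{k,j}V-6\gamma^2 .
\end{equation}
By the definition of $W$,
\[
\Delta_{k+1,j}W-\Delta_{k,j}W=\eta(u_{k+j}+u_{k-j}-2u_k),\qquad
\Delta_{k,j}W-\Delta_{k,j-1}W=\eta(u_{k+j-1}-u_{k-j}).
\]
Add $\gamma$ times the second identity to the first. Using
$u_{k+j-1}\ge u_{k+j}-6\eta$, \eqref{eq:young} and $\eta\le\gamma$, we obtain
\begin{equation}\label{eq:step1}
\Delta_{k+1,j}W\ge(1-\gamma)\Delta_{k,j}W+\gamma\Delta_{k,j-1}W
+\eta q\,\Delta_{k,j}V-12\eta\gamma^2 .
\end{equation}

\noindent\textbf{Step 2: A scalar recursion.}
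For $0\le j\le n$, let $Y_{k,j}=\Delta_{k,j}W-F_k$ and $y_{k,j}=\min Y_{k,j}$.
Return to $k,j,s,q$ as in Step 1. If $q>0$, choose $a$ with
$Q_k(s,a)=V_k(s)>0$. Since $V_{k\pm j}(s)\ge Q_{k\pm j}(s,a)$,
Definition~\ref{def:convex} and \eqref{eq:maxp} give
\[
\Delta_{k,j}V(s)\ge\Delta_{k,j}Q(s,a)\ge-\delta+\nabla Y_{k,j}(s,a)
\ge-\delta+y_{k,j}-Y_{k,j}(s).
\]
Hence $q\,\Delta_{k,j}V(s)\ge-2\delta+q(y_{k,j}-Y_{k,j}(s))$, and this also holds
when $q=0$. Insert it in \eqref{eq:step1}, and use
$\|F_{k+1}-F_k\|\le\delta\eta$ and $\delta\le\gamma^2$:
\[
Y_{k+1,j}(s)\ge(1-\gamma-\eta q)Y_{k,j}(s)+\eta q\,y_{k,j}
+\gamma Y_{k,j-1}(s)-15\eta\gamma^2 .
\]
The coefficients are nonnegative because $\gamma+2\eta\le1$. Therefore
\begin{equation}\label{eq:scalar}
y_{k+1,j}\ge(1-\gamma)y_{k,j}+\gamma y_{k,j-1}-15\eta\gamma^2
\qquad(n\le k<t,\ 1\le j\le n).
\end{equation}

\noindent\textbf{Step 3: Solving the recursion.}
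Start a random pair $(k,j)$ at $(t,n)$. At each step decrease $k$ by one, and
independently decrease $j$ by one with probability $\gamma$. Stop when $j=0$ or
$k=n$. The expected time for $n$ decreases of $j$ is $n/\gamma$, so the expected
number of steps is at most $n/\gamma$. By Markov's inequality, the probability of
stopping with $j>0$ is at most $n/(\gamma(t-n))\le2\gamma$. At the stopping point,
$y_{k,j}\ge-2\eta j-\delta\eta n$ by \eqref{eq:trivial}. Iterating
\eqref{eq:scalar} along this walk gives
\[
y_{t,n}\ge-15\eta n\gamma-4\eta n\gamma-\delta\eta n .
\]
Finally, $\Delta_{t,n}W\ge y_{t,n}-\delta\eta n$ and
$2\delta\le2\gamma^2\le\gamma$. Thus $\Delta_{t,n}W\ge-20\eta n\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:reg}}

Let $A_j^+=(W_{t+j}-W_t)/(\eta j)$ and $A_j^-=(W_t-W_{t-j})/(\eta j)$. For
$2j\le n$ and $t$ in the respective ranges, Theorem~\ref{thm:reg} gives
\[
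A_{2j}^+-A_j^+=\frac{\Delta_{t+j,j}W}{2\eta j}\ge-10\sqrt{\delta+j/t},\qquad
A_j^--A_{2j}^-=\frac{\Delta_{t-j,j}W}{2\eta j}\ge-10\sqrt{\delta+2j/t}.
\]
Sum over $j=1,2,4,\dots,n/2$. Since $A_1^+=u_t$ and
$A_1^-=u_{t-1}\le u_t+6\sqrt\delta$, both inequalities follow. The last assertion
combines the upper bound at time $t$ with the lower bound at time $t+n$. \qed

\section{Synchronous Case, Proof of Theorem~\ref{thm:sync}}\label{app:sync}

For later use we allow any $1\le m\le\nu^{-1/2}$. Let $\widehat P_t$ be the
empirical kernel of $m$ fresh independent samples per pair, and consider
\begin{equation}\label{eq:rec}
Q_{t+1}(s,a)=Q_t(s,a)+\lambda\big(r(s,a)-g_t\big)
+\eta\big(\widehat P_tu_t(s,a)-u_t(s)\big)
\end{equation}
together with \eqref{eq:gain}. Algorithm~\ref{alg:sync} is the case $m=1$.
Identity \eqref{eq:sum} holds with $E_t=\eta\sum_{k<t}(\widehat P_k-P)u_k$.
Moreover,
\begin{equation}\label{eq:incr}
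V_t\le2\ \text{ and }\ g_t\in[0,1]\quad\Longrightarrow\quad
\|Q_{t+1}-Q_t\|\le\lambda+2\eta\le3\eta .
\end{equation}

\subsection{Auxiliary Lemmas}

The lemmas of this subsection use neither Assumption~\ref{ass} nor the inequality
$H\ge sp(h^*)$. They concern the following two bounds on the noise:
\begin{align}
|E_j-E_i|&\le2\chi\sqrt{(j-i)/n_1},\label{eq:hoef}\\
|E_j-E_i|&\le\chi+\frac{2\chi X}T\sum_{k=i}^{j-1}\Var(u_k).\label{eq:bern}
\end{align}

\begin{lemma}[Concentration]\label{lem:conc}
There is an event $\Omega$ of probability at least $1-\xi$ on which
\eqref{eq:hoef} and \eqref{eq:bern} hold for all $0\le i\le j\le T$ such that
$V_k\le2$ for every $k<j$.
\end{lemma}

\begin{proof}
It suffices to prove the bounds for all $i<j$ with $u_k$ replaced by
$\tilde u_k=\min\{u_k,2\}$, both in $E$ and in the variances. Fix $i<j$ and
$(s,a)$. The modified increment equals $\nu\sum\zeta$, a sum of $m(j-i)$
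martingale differences $\zeta=\tilde u_k(s')-P\tilde u_k(s,a)$. Given the past,
each lies in an interval of length $2$.

By the Azuma--Hoeffding inequality, $|\nu\sum\zeta|\le\sqrt{2\nu\eta(j-i)L}$
except with probability $2e^{-L}$. Together with \eqref{eq:f2}, this gives
\eqref{eq:hoef}.

Next let $\theta=\chi X/\tau\le\frac12$. Since $e^z\le1+z+z^2$ for $|z|\le1$, each
$\exp(\pm\theta\zeta-\theta^2\Var(\tilde u_k)(s,a))$ has conditional mean at most
$1$. By Markov's inequality, except with probability $2e^{-L}$,
\[
\Big|\nu\sum\zeta\Big|\le\frac{\nu L}\theta
+\theta\eta\sum_{k=i}^{j-1}\Var(\tilde u_k)(s,a).
\]
Here $\nu L/\theta=\chi$ and $\theta\eta\le2\chi X/T$, which gives
\eqref{eq:bern}. By \eqref{eq:log}, the total failure probability is at most
$4|\cS||\cA|T^2e^{-L}\le\xi$.
\end{proof}

The rest of the argument is deterministic. Call a quadratic flow on $[0,N]$
\emph{admissible} if the following hold:
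\begin{itemize}[itemsep=0pt]
\item $T\le N\le4T$, and the forcing is $R_t=1+\lambda t\,r-G_t+E_t$;
\item $G_t=\lambda\sum_{k<t}g_k$ with $1\ge g_0\ge\dots\ge g_{N-1}\ge0$;
\item $E_0=0$, and \eqref{eq:hoef} and \eqref{eq:bern} hold for all
$0\le i\le j\le N$.
\end{itemize}
The sequence $G$ is then concave, so
\begin{equation}\label{eq:RE}
\Delta_{t,j}R\ge\Delta_{t,j}E .
\end{equation}

\begin{lemma}[The values change slowly]\label{lem:slow}
For an admissible flow, every state $s$ and every $1\le n\le n_0$,
\[
\sum_{k=0}^{N-n}\big(u_{k+n}(s)-u_k(s)\big)^2\le CT/X .
\]
\end{lemma}

\begin{proof}
We omit $s$. Let $n\le n_1$ be a power of two. By \eqref{eq:RE} and
\eqref{eq:hoef}, the forcing is $\delta$-convex at all scales up to $n$, with
$F=0$ and $\delta=4\chi\sqrt{n/n_1}$. By \eqref{eq:f1} and \eqref{eq:f2},
$\delta^2\ge8\nu\eta L\ge\eta^4$. By \eqref{eq:log}, $\sqrt\chi\log_2(2n)\le1$.
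Corollary~\ref{cor:reg} therefore gives
\begin{equation}\label{eq:holder}
u_{k+n}-u_k\ge-\omega_n\quad(n_1\le k\le N-n),\qquad
\omega_n=C(n/n_1)^{1/4}.
\end{equation}

We turn this one-sided bound into a mean-square bound. If $x,y\ge-\omega$, then
\[
x^2+y^2\le\tfrac54(x+y)^2+6\omega^2 .
\]
This is clear when $x,y\ge0$. If instead $x<0$, say, then $x^2\le\omega^2$ and
$y^2\le(|x+y|+\omega)^2\le\frac54(x+y)^2+5\omega^2$.

For any $n\ge1$, let $\Sigma_n=\sum_{k=n_1}^{N-n}(u_{k+n}-u_k)^2$, with empty sums
equal to $0$. For a power of two $n\le n_1$, take $x=u_{k+n}-u_k$ and
$y=u_{k+2n}-u_{k+n}$, and sum over $n_1\le k\le N-2n$. The sums of $x^2$ and of
$y^2$ each omit at most $n$ terms of $\Sigma_n$, and each term is at most $4$. So
\eqref{eq:holder} gives
\[
2\Sigma_n-8n\le\tfrac54\Sigma_{2n}+6N\omega_n^2 .
\]
Put $b_n=\Sigma_n/(N\sqrt{n/n_1})$. Since $n\le N\sqrt{n/n_1}$, the last display
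yields $b_n\le\frac{5\sqrt2}8b_{2n}+C$. For $n>n_1$ we have $b_n\le4$. As
$5\sqrt2<8$, downward induction shows that $b_n\le C$ for all powers of two.

For general $n$, expand $n$ in binary and use the triangle inequality in $\ell_2$:
\[
\Sigma_n^{1/2}\le\sum_{2^i\le n}\Sigma_{2^i}^{1/2}\le CN^{1/2}(n/n_1)^{1/4}.
\]
If $n\le n_0$, then \eqref{eq:f2} gives $\Sigma_n\le CT/X$. The terms with $k<n_1$
contribute at most $4n_1\le8T/X$.
\end{proof}

\begin{lemma}[The noise is small up to a potential term]\label{lem:pot}
There is a universal constant $C_1$ with the following property. Put
$\chi_1=C_1\chi$. For an admissible flow there are $F_{t,n}\in\R^{\cS}$, defined
for $0\le n\le t\le N-n$, such that
\begin{equation}\label{eq:pot}
\max_{|j|\le n}|E_{t+j}-E_t|\le\chi_1(3-Q_t)+\nabla F_{t,n}.
\end{equation}
Moreover, $F_{0,0}=0$ and $\|F_{t,n}\|\le\chi_1\eta(n+1)$, and changing $t$ or $n$
by one changes $F_{t,n}$ by at most $\chi_1\eta$ in norm. Consequently, the
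forcing is $6\chi_1$-convex at every scale.
\end{lemma}

\begin{proof}
\textbf{Step 1: Smoothing.}
Let $\bar u_k=(W_k-W_{k-n_0})/(\eta n_0)$ for $k\ge n_0$, and $\bar u_k=0$ for
$k<n_0$. Then $0\le\bar u_k\le2$. By Jensen's inequality, Lemma~\ref{lem:slow} and
$n_0\le2T/X$, we have $\sum_{k=0}^N(u_k-\bar u_k)^2\le CT/X$ at every state. Since
$\Var(u_k)\le2\Var(\bar u_k)+2P(u_k-\bar u_k)^2$, every interval
$I\subseteq[0,N]$ satisfies
\begin{equation}\label{eq:smooth}
\sum_{k\in I}\Var(u_k)\le CT/X+2\sum_{k\in I}\Var(\bar u_k).
\end{equation}

\noindent\textbf{Step 2: Variance of the smoothed values.}
Let $k\ge n_0$. We have $Q_{k-n_0}\le2$, and $R_k-R_{k-n_0}\le\lambda n_0+1$ by
\eqref{eq:hoef}. Hence
\[
-\eta n_0\nabla\bar u_k=Q_{k-n_0}-Q_k+R_k-R_{k-n_0}\le3-Q_k+\lambda n_0 .
\]
Now $\eta n_0\ge X$, $\lambda/\eta=1/M\le1/X$ and $3-Q_k\ge1$. Therefore
$-\nabla\bar u_k\le2(3-Q_k)/X$, and \eqref{eq:var} gives
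\begin{equation}\label{eq:varbar}
\Var(\bar u_k)\le\nabla(\bar u_k^2)+8(3-Q_k)/X .
\end{equation}
This also holds for $k<n_0$, where $\bar u_k=0$.

\smallskip
\noindent\textbf{Step 3: Summing over a symmetric window.}
Let $I=[t-n,t+n]$, and let $e\in\R^{\cS\times\cA}$ be the left side of
\eqref{eq:pot}. Combining \eqref{eq:bern}, \eqref{eq:smooth} and
\eqref{eq:varbar},
\[
e\le C\chi+\frac{4\chi X}T\,\nabla\sum_{k\in I}\bar u_k^2
+\frac{32\chi}T\sum_{k\in I}(3-Q_k).
\]
By \eqref{eq:RE}, $\Delta_{t,j}Q\ge\nabla\Delta_{t,j}W-2e$ for $j\le n$. Thus
\[
\sum_{k\in I}(3-Q_k)=(2n+1)(3-Q_t)-\sum_{j=1}^n\Delta_{t,j}Q
\le(2n+1)(3-Q_t)+2ne-\nabla\sum_{j=1}^n\Delta_{t,j}W .
\]
Since $2n\le4T$, the resulting coefficient of $e$ on the right is at most
$128\chi\le\frac12$. Move that term to the left and use $3-Q_t\ge1$. This proves
\eqref{eq:pot} with
\[
F_{t,n}=\frac{8\chi}T\Big(X\sum_{k=t-n}^{t+n}\bar u_k^2
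-8\sum_{j=1}^n\Delta_{t,j}W\Big).
\]

\noindent\textbf{Step 4: Bounds on the potential.}
Clearly $F_{0,0}=0$. The first sum is at most $4(2n+1)$. It changes by at most $8$
when $t$ or $n$ changes by one. By \eqref{eq:trivial}, the second sum has norm at
most $2\eta n^2$ and changes by at most $4\eta(n+1)$. Since $X/T\le\eta$ and
$n\le2T$, the stated bounds hold for a suitable $C_1\ge1$.

Finally, let $1\le j\le n$ and $Q_k(s,a)\ge0$. Then \eqref{eq:RE} and
\eqref{eq:pot} give $\Delta_{k,j}R(s,a)\ge-6\chi_1-\nabla(2F_{k,n})(s,a)$. So
Definition~\ref{def:convex} holds with $F_k=2F_{k,n}$ and $\delta=6\chi_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sync}}

We work on the event $\Omega$ of Lemma~\ref{lem:conc}. Define the scalars
$v_t=1-G_t+\lambda tg^*$, so that \eqref{eq:sum} becomes
\begin{equation}\label{eq:sum2}
Q_t=v_t+\lambda t(r-g^*)+\nabla W_t+E_t .
\end{equation}
We prove by induction that
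\begin{equation}\label{eq:inv}
\|V_t-v_t\|\le1/L\qquad(0\le t\le T).
\end{equation}
This holds at $t=0$. Fix $1\le\sigma\le T$ and assume it for all $t<\sigma$.

\smallskip
\noindent\textbf{Step 1: The gain estimate.}
For $1\le t<\sigma$, the second argument of the minimum that defines $g_t$ equals
$g^*+(\max V_t-v_t+1/L)/(\lambda t)$. Since $g_0=1\ge g^*$, the induction
hypothesis gives
\begin{equation}\label{eq:g}
g^*\le g_t\le g^*+\frac2{L\lambda t}\qquad(1\le t<\sigma).
\end{equation}
Hence $v_0,\dots,v_\sigma$ is nonincreasing, and by \eqref{eq:log}
\[
1\ge v_\sigma\ge1-\lambda-\frac2L(1+\log T)\ge\frac34 .
\]
Together with \eqref{eq:inv} and \eqref{eq:incr}, this shows that
$\frac12\le V_t\le\frac32$ for all $t\le\sigma$.

\smallskip
\noindent\textbf{Step 2: A noiseless continuation.}
The upper bound in Corollary~\ref{cor:reg} involves future iterates, so we
construct a convenient future. Keep $Q_0,\dots,Q_\sigma$. For $\sigma\le t<4T$,
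continue \eqref{eq:rec} with $P$ in place of $\widehat P_t$ and $g^*$ in place of
$g_t$. In Steps 2--4, all symbols refer to this continued sequence. Then
\eqref{eq:sum2} still holds, with $E_t=E_\sigma$ and $v_t=v_\sigma$ for
$t\ge\sigma$.

We check that $V_t\le2$ throughout. Let $z_t=u_t-h^*/M$, and recall that
$0\le h^*/M\le\chi$. We have $\max z_\sigma\le\frac98$. Suppose that
$\max z_t\le\frac98$ for some $t\ge\sigma$. Then $V_t\le\sqrt3$, and
$V_{t+1}\le2$ by \eqref{eq:incr}. By \eqref{eq:bellman},
$\lambda(r-g^*)\le-\eta\nabla h^*/M$. Hence
\[
Q_{t+1}(s,a)-Q_t(s,a)\le\eta\nabla z_t(s,a)\le\eta\big(\max z_t-z_t(s)\big).
\]
Since $\phi$ is nondecreasing and $2$-Lipschitz below $2$, it follows that
\[
z_{t+1}(s)\le z_t(s)+2\eta\big(\max z_t-z_t(s)\big)\le\max z_t .
\]
By induction, $V_t\le2$ on $[0,4T]$. Then \eqref{eq:incr} gives
$\|u_{t+1}-u_t\|\le6\eta$.

The continued sequence $(g_t)$ is nonincreasing and lies in $[0,1]$, by
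\eqref{eq:g}. The bounds \eqref{eq:hoef} and \eqref{eq:bern} hold up to time
$\sigma$. They extend to $[0,4T]$ because $E$ is constant after $\sigma$ and
variances are nonnegative. So the continued sequence is an admissible flow with
$N=4T$.

\smallskip
\noindent\textbf{Step 3: Comparison with the optimal bias.}
For $t\le2T$, put $F_t=F_{t,t}$. Lemma~\ref{lem:pot} gives
\begin{equation}\label{eq:Et}
|E_t|\le\chi_1(3-Q_t)+\nabla F_t,\qquad F_0=0,\qquad
\|F_{t+1}-F_t\|\le2\chi_1\eta .
\end{equation}
Let $U_t^\pm=W_t-\lambda th^*\pm F_t$, and fix $s$.

If $V_t(s)>0$, evaluate \eqref{eq:sum2} at a greedy action, and use
$r-g^*\le-\nabla h^*$, \eqref{eq:Et} and \eqref{eq:maxp}. This gives
\[
(V_t(s))_+\le v_t+3\chi_1+\max U_t^+-U_t^+(s).
\]
The same inequality is trivial if $V_t(s)\le0$. For a lower bound, evaluate
\eqref{eq:sum2} at an action $a$ that attains the maximum in \eqref{eq:bellman}:
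\[
(V_t(s))_+\ge(1-\chi_1)Q_t(s,a)\ge v_t-3\chi_1+\min U_t^--U_t^-(s).
\]
Both $(V_t(s))_+$ and $v_t$ lie in $[0,2]$. Applying $\phi$, we get
\[
-6\chi_1-2\big(U_t^-(s)-\min U_t^-\big)\le u_t(s)-\phi(v_t)
\le6\chi_1+2\big(\max U_t^+-U_t^+(s)\big).
\]
Also $\|U_{t+1}^\pm-U_t^\pm-\eta u_t\|\le\lambda H+2\chi_1\eta\le C\chi\eta$.
Since $2\eta\le1$, these inequalities imply
\[
\max U_{t+1}^+\le\max U_t^++\eta\phi(v_t)+C\chi\eta,\qquad
\min U_{t+1}^-\ge\min U_t^-+\eta\phi(v_t)-C\chi\eta .
\]
We have $U_0^\pm=0$ and $\|U_t^\pm-W_t\|\le C\chi\eta t$. Therefore
\begin{equation}\label{eq:W}
\Big\|W_t-\eta\sum_{k<t}\phi(v_k)\Big\|\le C\chi\eta t\qquad(t\le2T).
\end{equation}

\noindent\textbf{Step 4: From averages to the current iterate.}
If $\sigma\le L^3$, then $\|V_\sigma-1\|\le3\eta\sigma$ and
$|v_\sigma-1|\le\lambda\sigma$. So $\|V_\sigma-v_\sigma\|\le4\chi L^3\le1/L$.

Otherwise, choose a power of two $n$ with $\sigma/(2L^3)\le n\le\sigma/L^3$. Since
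$v_t$ is nonincreasing, \eqref{eq:W} gives
\[
\frac{W_{\sigma+n}-W_\sigma}{\eta n}\le\phi(v_\sigma)+C\chi L^3,\qquad
\frac{W_\sigma-W_{\sigma-n}}{\eta n}\ge\phi(v_\sigma)-C\chi L^3 .
\]
By Lemma~\ref{lem:pot}, Corollary~\ref{cor:reg} applies with
$\delta=6\chi_1\ge\eta^2$. Hence
\[
\|u_\sigma-\phi(v_\sigma)\|\le C\big(\chi L^3+\sqrt\chi\,L+L^{-3/2}\big)
\le CL^{-3/2}.
\]
Since $V_\sigma\ge\frac12$ and $v_\sigma\ge\frac12$, we conclude that
$\|V_\sigma-v_\sigma\|\le2CL^{-3/2}\le1/L$. The continuation did not alter
$V_\sigma$ or $v_\sigma$. This proves \eqref{eq:inv} for the original iterates.

\smallskip
\noindent\textbf{Step 5: The greedy policy.}
Fix $1\le t\le T$. Now that \eqref{eq:inv} holds at time $t$, so does
\eqref{eq:g}. This gives the bound on $g_t$.

The continuation with $\sigma=t$ shows that the first bound in \eqref{eq:Et} holds
for the original $E_t$ and $Q_t$, with some $F_t$. Let $\mu$ be any occupation
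measure of $\pi_t$. It is supported on greedy pairs, so
$\mu Q_t\ge v_t-1/L\ge0$. By \eqref{eq:occ}, $\mu|E_t|\le3\chi_1$. Averaging
\eqref{eq:sum2} under $\mu$ gives
\[
\lambda t(\mu r-g^*)=\mu Q_t-v_t-\mu E_t\ge-1/L-3\chi_1\ge-1 .
\]
Thus $g^{\pi_t}(s)\ge g^*-1/(\lambda t)$ for every $s$. The remaining claims follow
from $\lambda T\ge1/\varepsilon$ and \eqref{eq:count}. \qed

\subsection{Proof of Corollary~\ref{cor:unknown}}

With probability at least $1-\xi$, the event of Lemma~\ref{lem:conc} occurs in
every run. Assume that it does. If $2^j\ge sp(h^*)$, the preceding proof gives
$\frac12\le V_t\le\frac32$, $g_T\ge g^*\ge0$ and
$G_T-\lambda Tg_T\le1-v_T\le\frac14$. Such a run passes \eqref{eq:test}. Summing
\eqref{eq:count} up to the first such $j$ gives the sample bound.

It remains to show that any run that passes \eqref{eq:test} returns a good policy.
By \eqref{eq:incr}, such a run is an admissible flow with $N=T$. Put $t=T/2$, and
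let $\mu$ be an occupation measure of any stationary policy. By
Lemma~\ref{lem:pot} with $n=t$,
\[
e:=\mu\max_{|j|\le t}|E_{t+j}-E_t|\le\chi_1(3-\mu Q_t).
\]
The sequence $G_k-\lambda kg_T$, $0\le k\le T$, is nondecreasing, starts at $0$
and ends at most at $1$. Hence $-\Delta_{t,t}G\le1$, and so
$\mu\Delta_{t,t}Q\le1+2e$. Since $Q_0=\mathbf 1$, this says that
$\mu Q_t\ge\frac12\mu Q_T-e$. Substituting and using $\chi_1\le\frac12$, we get
$e\le\chi_1(6-\mu Q_T)$. Therefore $|\mu E_T|\le2\chi_1(6-\mu Q_T)$.

By \eqref{eq:sum}, $\lambda T\mu r-G_T+1=\mu Q_T-\mu E_T$. For every policy we
have $\mu Q_T\le2$, so the right side is at most $2+12\chi_1\le3$. For $\pi_T$ we
have $\mu Q_T\ge0$, so it is at least $-12\chi_1\ge-1$. Comparing an optimal
policy with $\pi_T$ gives $g^*-g^{\pi_T}(s)\le4/(\lambda T)$. This is at most
$\varepsilon$, because the run used accuracy $\varepsilon/4$. \qed

\section{Asynchronous Case, Proof of Theorem~\ref{thm:async}}\label{app:async}

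\noindent\textbf{Step 1: Reduction to the synchronous recursion.}
Call one pass of the outer loop a \emph{round}. Draw in advance independent states
$s'_{t,s,a,i}\sim p(\cdot\mid s,a)$ for $0\le t<T$ and $1\le i\le m$. Generate the
trajectory by using $s'_{t,s,a,i}$ as the next state at the $i$th visit to $(s,a)$
in round $t$. Use independent randomness for the actions and for all other visits.

Each stored state is used at most once, and the choice to use it depends only on
the past. So the trajectory has the correct law. By irreducibility, every round
ends almost surely. The tables at the ends of the rounds satisfy \eqref{eq:rec},
with $\widehat P_t$ built from the stored states. By Appendix~\ref{app:sync},
$\pi_T$ is $\varepsilon$-optimal with probability at least $1-\xi$.

\smallskip
\noindent\textbf{Step 2: Length of the trajectory.}
We use the standard argument behind Kac's moment formula. Fix a pair $y$, and let
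$J\ge1$ be the first positive time at which the behavior chain is at $y$. Put
$\vartheta=1/(2\thit)$ and $B=\max_x\E_xe^{\vartheta J}$. We have
$e^{\vartheta J}\le1+\vartheta\sum_{k=0}^{J-1}e^{\vartheta(J-k)}$, so the Markov
property gives
\[
\E_xe^{\vartheta J}\le1+\vartheta B\,\E_xJ .
\]
The same inequality holds for $\min\{J,n\}$, for which the corresponding $B$ is
finite. Since $\vartheta\,\E_xJ\le\frac12$, letting $n\to\infty$ shows that
$B\le2$. The mean return time to $y$ is at most $1/p_\wedge$, so
$\E_ye^{\vartheta J}\le e^{2\vartheta/p_\wedge}$.

By the strong Markov property, the time needed for $m$ further visits to $y$ has
exponential moment at most $2e^{2\vartheta m/p_\wedge}$ from any starting pair.
The length of a round is at most the maximum of these times over $y$, apart from
one initial step in the first round. Given the past, its exponential moment is
therefore at most $2|\cS||\cA|e^{2\vartheta m/p_\wedge}$. Multiplying over the $T$
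rounds and applying Markov's inequality gives the stated length with probability
at least $1-\xi$.

Finally, $mT$ is bounded by \eqref{eq:count}. For $m=\lfloor\nu^{-1/2}\rfloor$ we
have $T\le4\tau\nu^{-1/2}=\tO((H/\varepsilon)^{3/2})$. \qed

\end{document}
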